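# Limits of the uniform approach to constraint-solving: aggregates between lists, multisets, compact lists, and sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dovier, Piazza, and Rossi solve equality and membership constraints, with negation, over lists, multisets, compact lists, and sets by one parametric procedure. We study the theories that lie between these four and have axioms of the same shape. On three of the four edges of their lattice, adding a single axiom to the lower endpoint can make the solvability of one equation undecidable, while ground equality stays polynomial. On the fourth edge, from multisets to sets, satisfiability is NP-complete for every fixed theory. We also give a finite theory between lists and multisets in which positive constraints are in NP, whereas one equation together with one disequation is undecidable.

## 1 Introduction

Lists, multisets, compact lists, and sets can all be built from a constant $\mathtt{nil}$ and an insertion operator $[\,\cdot\mid\cdot\,]$. They differ in which of two laws they obey:

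$$[x,y\mid Z]=[y,x\mid Z]\quad(\textit{permutativity}),\qquad [x,x\mid Z]=[x\mid Z]\quad(\textit{absorption}).$$

Dovier, Policriti, and Rossi [4] gave unification algorithms for the four resulting theories. Dovier, Piazza, and Rossi [3] added membership and negative literals, with a solver that takes the theory as a parameter.

In this paper we ask which other values that parameter can take. Both laws equate two ways of inserting the same elements into the same tail. We call any set of laws of this shape an *aggregate theory*. The figure shows what happens between neighbouring theories of [3].

```
                             Sets
      always NP-complete   ↗      ↖   can be undecidable
                   Multisets      Compact lists
      can be undecidable   ↖      ↗   can be undecidable
                            Lists
```

The same single axiom serves for both lower edges: it follows from permutativity, and it also follows from absorption. So the parametric approach cannot cover even the aggregates defined by one axiom. Moreover, the passage from unification to negative literals, which is the step from [4] to [3], can fail on its own.

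Schmidt-Schauß [13] proved that unification can be undecidable in permutative theories, that is, theories preserving the number of occurrences of every symbol. The closest earlier result is due to Narendran and Otto [11]. They obtain undecidability for a finite set of *variable-permuting* equations, whose two sides differ only by a permutation of variable occurrences. We strengthen this to one such equation, over one binary symbol, with right-nested sides and polynomial ground equality. Fernández [7] showed for general equational theories that disunification can be undecidable when unification is decidable and finitary. Our separation holds for a variable-permuting aggregate theory and has an NP bound, although we do not claim finitary unification. NP algorithms for unification of sets and multisets themselves are known [2].

Coding a rewriting system into identities by non-overlapping words is a classical idea (see Murskiĭ [10]). Our main additional device is an interleaving that merges many axioms into one and remains sound when variables are identified. For the upper bound we use the slices of Eilenberg and Schützenberger [5], and we use sparse integer solutions in the manner of Kuncak and Rinard [9].

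Section 2 fixes notation and Section 3 defines the theories. In Section 4 we reduce constraints over the privileged models to conditions on words. Section 5 analyzes the new theories as rewriting systems. Section 6 contains the lower bounds (Theorems 6.1 and 6.3) and the upper bound (Theorem 6.4). Two groups of auxiliary proofs are in the appendices.

## 2 Preliminary Notions

We fix a finite signature $\mathcal F$ containing $\mathtt{nil}$ and $[\,\cdot\mid\cdot\,]$. All symbols except $[\,\cdot\mid\cdot\,]$ are called *free*. Our results hold for every such signature, including the one with just these two symbols. For a word $w=t_1\cdots t_n$ of terms, $[w\mid t]$ abbreviates $[t_1\mid[\cdots[t_n\mid t]\cdots]]$; it is $t$ when $w$ is empty.

The *content* of a word is the set of its letters. A word is *constant* if all its letters are equal, and a *run* is a maximal constant factor. The *compact form* $\widehat w$ is obtained by shortening every run of $w$ to one letter. An *$N$-track* of $w$ is the word formed by the positions in one residue class modulo $N$.

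Besides Newman's lemma [1], we use the following results.

* A set $P\subseteq\mathbb N^d$ is a *slice* if $\pi,\pi+a,\pi+b\in P$ implies $\pi+a+b\in P$, for all $\pi,a,b\in\mathbb N^d$. Every slice is semilinear [5]. It is therefore definable by a Boolean combination of linear inequalities and congruences [8].
* A non-negative integer combination of vectors from $\{0,1\}^d$ is also such a combination of at most $2d\log_2(4d)$ of these vectors [6].
* Satisfiability over $\mathbb N$ of Boolean combinations of linear inequalities and congruences with fixed moduli is in NP, since integer programming is [12].

## 3 The Theories

### 3.1 Aggregate theories

**Definition 3.1.** An *aggregate axiom* $\ell=r$ is a pair of non-empty words of variables with the same content. These variables are its *element variables*. The axiom stands for the universal closure of $[\ell\mid Z]=[r\mid Z]$, where $Z$ is a further variable. An *aggregate theory* is a set of aggregate axioms.

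Equality of contents is what makes membership well defined. The theories of [3] are

$$\mathit{List}=\emptyset,\quad \mathit{MSet}=\{xy=yx\},\quad \mathit{CList}=\{xx=x\},\quad \mathit{Set}=\mathit{MSet}\cup \mathit{CList}.$$

An *instance* of an axiom replaces each variable by a single letter, and different variables may receive the same letter. Over any alphabet, $\approx_E$ is the least congruence on words containing all instances of the axioms of $E$. It preserves content and is preserved by letter-to-letter maps.

We write $E\le E'$ if $\ell\approx_{E'}r$ for every axiom $\ell=r$ of $E$. Every aggregate theory lies between *List* and *Set*.

### 3.2 A theory with two element variables

Let $\Gamma$ be a finite alphabet with distinct letters $0$ and $h$, and let $\delta:\Gamma^2\to\Gamma$. For a non-empty word put

$$\Phi(w_1\cdots w_n)=\delta(0,w_1)\,\delta(w_1,w_2)\cdots\delta(w_{n-1},w_n)\,\delta(w_n,0).$$

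Let $H$ be the set of $w\in\Gamma^+$ such that $h$ occurs in $\Phi^j(w)$ for some $j\ge0$. We fix $\Gamma$ and $\delta$ so that $H$ is undecidable (Appendix B).

The string rewriting system $S$ below computes $\Phi$, spending one letter $\Box$ on each sweep. Its alphabet $\Delta$ consists of $a,\bar a,q_a$ for $a\in\Gamma$, together with $\vdash,\dashv,\Box,e,\triangleleft$. In the rules, $a\in\Gamma\setminus\{h\}$ and $b\in\Gamma$.

$$\begin{array}{|cl|cl|}\hline
(1)& q_a\,b\ \to\ \overline{\delta(a,b)}\;q_b & (4)& \bar b\;\triangleleft\ \to\ \triangleleft\; b\\
(2)& q_a\dashv\ \to\ \overline{\delta(a,0)}\;e & (5)& \vdash\triangleleft\ \to\ \vdash q_0\\
(3)& e\,\Box\ \to\ \triangleleft\dashv & (6)& \bar b\;q_h\ \to\ q_h\,b\\ \hline
\end{array}$$

The start word for $w\in\Gamma^+$ is $u_w={\vdash}\,q_0\,w\,{\dashv}$. The target word is $u_*={\vdash}\,q_h$.

Write $\Delta=\{d_1,\dots,d_m\}$, put $g=m+3$, and define a morphism $c$ by

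$$c(d_i)=x^g\cdot y\,x^{i-1}\,y\,x^{m-i}\,y\cdot x^g .$$

The middle factor, of length $g-1$, is the *label*. Applying $c$ to both sides of each of the $k$ rules of $S$ gives the theory

$$\boxed{\ E_0:\qquad \ell_j=r_j\qquad(1\le j\le k).\ }$$

All these words have the same length $M$, and each contains $y$ six times. Hence $E_0\le\mathit{MSet}$. For a word $v$ over $\{x,y\}$, we write $v\langle a,b\rangle$ for the result of replacing $x$ by $a$ and $y$ by $b$.

### 3.3 One axiom below multisets and compact lists

Take variables $x,y_1,\dots,y_k$. Form the matrix with $M$ rows whose columns $3j-2$, $3j-1$, $3j$ are

$$x^M,\qquad \ell_j\langle x,y_j\rangle,\qquad \ell_j\langle y_j,x\rangle\qquad(1\le j\le k).$$

Let $\lambda$ be the concatenation of its rows. Define $\lambda'$ in the same way from the $r_j$. Our axiom is

$$\boxed{\ \alpha:\qquad\lambda=\lambda'.\ }$$

Both sides are products of $Mk$ cells of length three. A cell belonging to index $j$ is $x\,x\,y_j$ or $x\,y_j\,x$. Permutativity turns one form into the other, so $\{\alpha\}\le\mathit{MSet}$ and $\alpha$ is variable-permuting.

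The last cell is the same on both sides, and every other cell is followed by $x$. Absorption identifies $xxy_jx$ with $xy_jxx$. Thus also $\{\alpha\}\le\mathit{CList}$.

### 3.4 One axiom above compact lists

For $N\ge2$ let $z=z_1\cdots z_{N-1}$ be a word of distinct new variables, and put $\psi(v_1\cdots v_n)=z\,v_1\,z\,v_2\cdots z\,v_n$. Define

$$\boxed{\ R_N:\qquad \psi(\ell_j)\,z=\psi(r_j)\,z\qquad(1\le j\le k).\ }$$

Again $R_N\le\mathit{MSet}$. For $N=2$ the word $z$ is one variable. With distinct variables $x_j,y_j$ we put

$$\boxed{\ \beta:\quad \psi\big(\ell_1\langle x_1,y_1\rangle\cdots\ell_k\langle x_k,y_k\rangle\big)\,z=\psi\big(r_1\langle x_1,y_1\rangle\cdots r_k\langle x_k,y_k\rangle\big)\,z.\ }$$

The axiom $\beta$ follows from $R_2$. Conversely, replacing $x_i,y_i$ by $z$ for all $i\ne j$ and using absorption gives the $j$-th axiom of $R_2$. So $\mathit{CList}\cup\{\beta\}$ and $\mathit{CList}\cup R_2$ are equivalent.

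### 3.5 Theories sensitive to nearby repetitions

Fix $N\ge2$ and $B\in\{\mathit{MSet},\mathit{Set}\}$. A word is *crowded* if two positions at distance less than $N$ carry the same letter. The theory $T_{N,B}$ consists of $R_N$ and the following axioms.

$$\begin{array}{|ll|}\hline
(D_1)& x\,z_1\cdots z_i\,x=x\,x\,z_1\cdots z_i\qquad(1\le i\le N-2)\\
(D_2)& xxy=yxx\\
(D_3)& xxyy'=xxy'y\\
(D_4)& xx=xxx,\quad xxy=xxyy\qquad(\text{only if }B=\mathit{Set})\\ \hline
\end{array}$$

Clearly $T_{N,B}\le B$.

## 4 Constraints, Privileged Models, and Sketches

A *constraint* is a conjunction of literals $s=t$, $s\ne t$, $s\in t$, $s\notin t$. It is *positive* if it uses only $=$ and $\in$. In this section $E$ is any aggregate theory.

### 4.1 Privileged Models

As in [3], the *privileged model* $\mathcal A_E$ is the algebra of ground terms modulo $E$. Satisfiability always refers to this model. For equations it coincides with $E$-unifiability, since unifiers can be made ground. A *kernel* is an element $f(\bar a)$ with $f$ free.

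**Lemma 4.1.** *Every element of $\mathcal A_E$ has the form $[w\mid f(\bar a)]$, with $w$ a word over $\mathcal A_E$ and $f$ free. Moreover,*

$$[w\mid f(\bar a)]=[w'\mid f'(\bar a')]\iff w\approx_Ew',\ \ f=f',\ \ \bar a=\bar a'.$$

*If $\approx_E$ is decidable in polynomial time, so is equality of ground terms.*

The proof is in Appendix A. We interpret $b\in[w\mid f(\bar a)]$ as "$b$ occurs in $w$". For the four original theories this is the membership of [3].

The *height* of $[w\mid f(\bar a)]$ is one plus the greatest height of an element in $w$ or $\bar a$, where $\max\emptyset=0$. Aggregate axioms preserve it. Nested singletons provide elements of every positive height, so $\mathcal A_E$ is infinite.

### 4.2 Sketches

A constraint is *flat* if its literals have the forms $X=f(\bar Y)$ with $f$ free, $X=[Y\mid Z]$, $Y\in X$, and $Y\notin X$.

Given any constraint, name all its subterms by variables and guess which variables have equal values. Identify those variables, and check and remove the literals $X=Y$ and $X\ne Y$. This takes non-deterministic polynomial time. The constraint is satisfiable if and only if some resulting flat constraint has an injective solution. If the original constraint is positive, any solution of a resulting flat constraint suffices.

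Let $C$ be flat, with set of variables $V$, and let $n$ bound the number of its variables and literals. Let $D$ be a countably infinite set of *anonymous letters*.

**Definition 4.2.** A *sketch* of $C$ assigns to each $X\in V$ a word $w_X$ over $V\cup D$ and an expression $\kappa_X=f(\bar a)$, with $f$ free and $\bar a$ in $V\cup D$, such that:

* **(S1)** for each literal $X=f(\bar Y)$, the word $w_X$ is empty and $\kappa_X=f(\bar Y)$; for each literal $X=[Y\mid Z]$, we have $w_X\approx_EYw_Z$ and $\kappa_X=\kappa_Z$;
* **(S2)** for each literal $Y\in X$ (resp., $Y\notin X$), the letter $Y$ occurs (resp., does not occur) in $w_X$;
* **(S3)** the relation "$Y$ occurs in $w_X$ or $\kappa_X$" on $V$ is acyclic.

The sketch is *separated* if $w_X\not\approx_Ew_Y$ or $\kappa_X\ne\kappa_Y$ for all distinct $X,Y$.

Condition (S3) plays the role of the acyclicity condition of [3]. The next lemma is proved in Appendix A.

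**Lemma 4.3.** *$C$ has an injective solution if and only if it has a separated sketch. If $C$ is positive and has a sketch, it is satisfiable.*

The *tail graph* of $C$ has vertex set $V$ and, for each literal $X=[Y\mid Z]$, an undirected edge between $X$ and $Z$ labelled $Y$.

**Lemma 4.4.** *Let $E\le\mathit{MSet}$. Consider a sketch and a component $K$ of the tail graph. Let $\zeta$ be the greatest multiset contained in all $w_X$ with $X\in K$, and write $w_X=u_X\zeta$ as multisets. Then $|u_X|\le n$, and $u_X=Yu_Z$ as multisets for each literal $X=[Y\mid Z]$ of $K$.*

*Proof.* The second claim follows by cancellation. The multiplicity of a letter changes only along edges labelled by that letter, and then by one. Each letter is absent from some $u_{X'}$ with $X'\in K$. So its multiplicity in $u_X$ is at most the number of edges that it labels. ∎

To shorten a non-empty word $\zeta$ we use the word $\zeta^\circ$, which consists of a new anonymous letter followed by the variables occurring in $\zeta$, once each. Replacing $u_X\zeta$ by $u_X\zeta^\circ$ does not affect (S2) or (S3).

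## 5 Rewriting Procedures

We orient length-preserving axioms from left to right. A *redex* is an occurrence of the left side of an instance whose two sides differ. A *step* replaces it by the right side.

Call a finite length-preserving theory *tame* if every derivation from a word of length $n$ has $O(n^2)$ steps, and no step changes a position belonging to another redex. In a tame theory distinct steps commute. By Newman's lemma normal forms are unique, so $\approx_E$ is decidable in polynomial time.

### 5.1 The two-variable theory

The following lemma is proved in Appendix B.

**Lemma 5.1.** *Distinct $S$-redexes in a word are disjoint, and $S$-derivations from words of length $n$ have $O(n^2)$ steps. Moreover, $w\in H$ if and only if $u_ws\leftrightarrow_S^*u_*s'$ for some $s,s'\in\Delta^*$.*

Fix distinct letters $a,b$ and put $U_w=c(u_w)\langle a,b\rangle$ and $U_*=c(u_*)\langle a,b\rangle$. In the lemmas below, $s$ and $s'$ range over all words of an arbitrary alphabet containing the letters mentioned. They need not be codes.

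**Lemma 5.2.**

1. *$E_0$ is tame. A position changed by a step lies in no constant factor of length $M$.*
2. *$w\in H$ if and only if $U_ws\approx_{E_0}U_*s'$ for some $s,s'$.*

*Proof.* A *block* is an occurrence of $c(d)\langle a',b'\rangle$ with $d\in\Delta$ and $a'\neq b'$. Its *pair* is $(a',b')$.

Suppose two blocks share more than $g$ positions. The one that starts no later contains the first $g+1$ letters of the other. These are $g$ equal letters followed by a different one. Inside a block such a factor occurs only at the start, since the label is shorter than $g$ and begins and ends with $b'$. So the two blocks coincide. In particular, the label of a block meets no other block.

A step replaces two adjacent blocks with the same pair by two blocks with that pair, and it changes only their labels. All other blocks therefore survive. The same holds for the reverse of a step. Hence the positions and pairs of all blocks are invariant under $\approx_{E_0}$.

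A *chain* is a maximal sequence of blocks with the same pair, each starting immediately after the previous one. Each block lies in exactly one chain, and each chain spells a word over $\Delta$. The steps of $E_0$ are precisely the steps of $S$ on these words. Lemma 5.1 now bounds the length of derivations, and shows that distinct redexes share no block. A changed position lies in a label, so it lies in no other redex. Its run is contained in that label and is thus shorter than $M$. This proves (1).

For (2), if $w\in H$ we encode the $S$-conversion of Lemma 5.1. Conversely, let $U_ws\approx_{E_0}U_*s'$. The chains starting at the first position spell $S$-convertible words that begin with $u_w$ and $u_*$. So $w\in H$. ∎

### 5.2 The axiom $\alpha$

Let $\varphi$ be the morphism given by $\varphi(a)=a^{3k-2}\,a\,b$ and $\varphi(b)=a^{3k-2}\,b\,a$.

**Lemma 5.3.** *$\{\alpha\}$ is tame. Moreover, $w\in H$ if and only if $\varphi(U_w)s\approx_\alpha\varphi(U_*)s'$ for some $s,s'$.*

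*Proof.* Wherever an instance of $\lambda$ occurs, it meets each $3k$-track in $M$ consecutive positions of that track. These positions carry an instance of one column, which is either a constant word or an $E_0$-redex. So an $\alpha$-step performs at most one $E_0$-step on each track, and performs one on at least one track. This has two consequences:

* derivations have $O(n^2)$ steps;
* corresponding tracks of $\approx_\alpha$-equivalent words are $\approx_{E_0}$-equivalent.

Suppose the step at a redex $A$ changes a position $i$ of a redex $A'$. On the track of $i$, the redex $A$ covers an $E_0$-redex whose step changes $i$. By Lemma 5.2(1), the column of $A'$ on this track is not constant, and it is the same $E_0$-redex. Let $j$ be the index of its axiom. Then this stretch is column $3j-1$ or column $3j$ in each of $A$ and $A'$.

If the column numbers agree, then $A=A'$. Otherwise, shift the $M$ positions of the stretch one place to the left. In one redex they now form column $3j-2$, which is constant. In the other they form column $3j-1$, which is not constant because column $3j$ is not. This is a contradiction, so $\{\alpha\}$ is tame.

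If $\varphi(U_w)s\approx_\alpha\varphi(U_*)s'$, the tracks of position $3k-1$ begin with $U_w$ and $U_*$. Hence $w\in H$ by Lemma 5.2(2).

For the converse, let $\theta_j$ map $y_j$ to $b$ and all other variables to $a$. Reading row by row gives

$$a^{3k-3j}\,\theta_j(\lambda)=\varphi(\ell_j\langle a,b\rangle)\,a^{3k-3j},\qquad a^{3k-3j}\,\theta_j(\lambda')=\varphi(r_j\langle a,b\rangle)\,a^{3k-3j}.$$

In a word $\varphi(v)a^{3k}$, the image of every letter of $v$ is followed by at least $3k-2$ letters $a$. So the map $v\mapsto\varphi(c(v)\langle a,b\rangle)\,a^{3k}$ turns each $S$-step into an $\alpha$-step. Apply it to the conversion of Lemma 5.1. ∎

### 5.3 The theories $R_N$ and the axiom $\beta$

When $\psi$ is applied to words over $\{a,b\}$, we regard $z_1,\dots,z_{N-1}$ as further distinct letters.

**Lemma 5.4.** *$R_N$ is tame. Moreover, $w\in H$ if and only if $\psi(U_w)s\approx_{R_N}\psi(U_*)s'$ for some $s,s'$. If $w\in H$, one can take $s=\psi(v)z$ with $v\in\{a,b\}^*$.*

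*Proof.* An $R_N$-redex covers an $E_0$-redex on one $N$-track, and constant factors of length $M+1$ on the others. It is determined by that $E_0$-redex, and its step is that $E_0$-step. Tameness thus follows from Lemma 5.2(1).

If $\psi(U_w)s\approx_{R_N}\psi(U_*)s'$, apply Lemma 5.2(2) to the track of position $N$. Conversely, the map $v\mapsto\psi(c(v)\langle a,b\rangle)\,z$ turns $S$-steps into $R_N$-steps. ∎

**Lemma 5.5.** *Let $E=\mathit{CList}\cup\{\beta\}$ and $N=2$. Then $v\approx_Ev'$ if and only if $\widehat v\approx_{R_2}\widehat{v'}$. Moreover, $w\in H$ if and only if $\psi(U_w)s\approx_E\psi(U_*)s'$ for some $s,s'$.*

*Proof.* We may replace $\beta$ by $R_2$. The "if" part of the first claim is then clear. Absorption does not change compact forms, so it remains to consider an application of an instance of $R_2$. There are three cases.

* If $x$ and $y$ receive the same letter, the two sides are identical.
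* If exactly one of them receives the letter of $z$, both sides have the same compact form. This form alternates between two letters, starts and ends with the letter of $z$, and is determined by the number of occurrences of the other variable.
* If the three letters differ, both sides are compact and start and end with the letter of $z$. The compact form of the whole word then changes by the same instance.

This proves the first claim. The words $\psi(U_w)$ and $\psi(U_*)$ are compact, so they are prefixes of the compact forms of $\psi(U_w)s$ and $\psi(U_*)s'$. The second claim now follows from Lemma 5.4. ∎

### 5.4 The theories $T_{N,B}$

**Lemma 5.6.** *Two words are equivalent in $T_{N,B}$ if and only if either both are crowded and $B$-equivalent, or neither is crowded and they are $R_N$-equivalent.*

*Proof.* We first show that crowdedness is invariant. Both sides of $(D_1)$–$(D_4)$ are crowded. In an application of $R_N$ only the positions of $x$ and $y$ change. The other positions at distance less than $N$ from one of these carry exactly the letters of $z_1,\dots,z_{N-1}$. So a nearby repetition involving such a position exists exactly when $x$ or $y$ receives the letter of some $z_i$. This condition is the same on both sides.

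Consequently only $R_N$ acts on uncrowded words. Since $T_{N,B}\le B$, it remains to connect two crowded $B$-equivalent words.

By $(D_1)$ and $(D_2)$ they can be brought to the forms $xxv$ and $yyv'$, for some letters $x,y$. Behind a leading square, a word can be replaced by any $B$-equivalent word: move the square to the required place by $(D_2)$, apply $(D_3)$ or $(D_4)$, and move it back.

Let $B=\mathit{MSet}$. If $x=y$, then $v\approx_Bv'$ and we are done. Otherwise $v\approx_Byyv''$ and $v'\approx_Bxxv''$ for some $v''$. The words $xxyyv''$ and $yyxxv''$ are connected by $(D_2)$.

Let $B=\mathit{Set}$, and let $v''$ list the common content. The first word is equivalent to $xx\cdot xv$ by $(D_4)$, hence to $xx\cdot yyv''$. Likewise the second is equivalent to $yy\cdot xxv''$. Again $(D_2)$ applies. ∎

## 6 Constraint solving

**Theorem 6.1 (Undecidability).** *Let $E$ be one of the following theories:*

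* *$\{\alpha\}$, which lies below both MSet and CList;*
* *$\mathit{CList}\cup\{\beta\}$;*
* *$E_0$, which is finite and has two element variables.*

*Then equality of ground terms in $\mathcal A_E$ is decidable in polynomial time. It is undecidable whether an equation $[u\mid X]=[v\mid Y]$, with $u,v$ words of ground terms, is satisfiable.*

*Proof.* The relation $\approx_E$ is polynomial by Lemmas 5.2–5.5, so ground equality is polynomial by Lemma 4.1.

By Lemma 4.1, the equation is satisfiable exactly when $us\approx_Evs'$ for some words $s,s'$ over $\mathcal A_E$. Represent the letters $a,b,z$ by ground terms of different heights. Lemmas 5.3, 5.5, and 5.2, respectively, reduce $H$ to this problem. ∎

**Remark 6.2.** For these theories no algorithm can rewrite every constraint into an equi-satisfiable finite disjunction of satisfiable solved forms, however solved forms are defined. Further first-order axioms, such as the extensionality axioms used in [3], cannot repair this. Satisfiable equations are recursively enumerable, so no recursively enumerable set of sentences true in $\mathcal A_E$ refutes all the unsatisfiable ones.

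The next theorem isolates the effect of negative literals. It applies, for example, to $E=\mathit{List}$ and $B=\mathit{MSet}$.

**Theorem 6.3 (One disequation).** *Let $E$ be a finite aggregate theory in which each side of each axiom contains a repeated element variable. Let $B\in\{\mathit{MSet},\mathit{Set}\}$ satisfy $E\le B$. There is a finite aggregate theory $T$ with $E\le T\le B$ such that:*

1. *ground equality is decidable in polynomial time;*
2. *satisfiability of positive constraints, and in particular unification, is in NP;*
3. *satisfiability of one equation together with one disequation is undecidable.*

*Proof.* Let $N\ge2$ bound the lengths of the sides of the axioms of $E$, and put $T=T_{N,B}$. The two sides of an axiom of $E$ are crowded and $B$-equivalent, so $E\le T$ by Lemma 5.6.

(1) By Lemmas 5.4 and 5.6, $\approx_T$ is polynomial. Apply Lemma 4.1.

(2) Sketches can be checked in polynomial time. By Lemma 4.3 it suffices to turn any sketch into one of polynomial size.

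Let $B=\mathit{MSet}$, and apply Lemma 4.4 to each component. If $\zeta$ is empty, the words are already short. Otherwise replace each $w_X$ by $u_X\,d\,\zeta^\circ$, where $d$ is the first letter of $\zeta^\circ$. The new words are crowded and satisfy (S1) as multisets. By Lemma 5.6 they form a sketch.

Let $B=\mathit{Set}$. First map all anonymous letters to a single one, which preserves (S1)–(S3). Call $X$ *kept* if a path of the tail graph joins it to a variable with empty word, and all words on the path are uncrowded. Lengths change by one along such a path, so kept words have length at most $n$. Every other word is non-empty. Replace it by a crowded word with the same content and length at most $n+2$.

Consider a literal $X=[Y\mid Z]$.

* If $X$ is kept, then $Yw_Z$ is uncrowded. So $Z$ is kept, and nothing has changed.
* If $Z$ is kept and $X$ is not, the old $w_X$ was crowded, and hence so is $Yw_Z$.
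* If neither is kept, both new words are crowded.

In the last two cases $w_X$ and $Yw_Z$ are crowded and have the same content. So (S1) still holds.

(3) Put $u=\psi(U_w)$ and $v=\psi(U_*)$. Take two new letters $a',b'$, and represent all letters by ground terms of different heights. Consider

$$[u\mid X]=[v\mid Y]\ \wedge\ [a'b'u\mid X]\ne[b'a'u\mid X].$$

Suppose it has a solution in which $X$ and $Y$ have the words $s$ and $s'$. If $us$ were crowded, Lemma 5.6 would make the two sides of the disequation equal. So $us$ is uncrowded, and $us\approx_{R_N}vs'$. By Lemma 5.4, $w\in H$.

Conversely, let $w\in H$. Take $s,s'$ as in the last sentence of Lemma 5.4, with kernel $\mathtt{nil}$. The equation holds. The words $a'b'us$ and $b'a'us$ are uncrowded, and $R_N$ never changes the first letter of a word. So the disequation holds too. ∎

### 6.1 Complexity Issues

We now show that the lower bounds extend neither to the fourth edge nor to one element variable. The theory is fixed and need not be finite. We do not claim that the algorithm can be computed from it.

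**Theorem 6.4.** *Let $E$ be a fixed aggregate theory. Suppose that $\mathit{MSet}\le E$, or that every axiom of $E$ has only one element variable. Then constraint satisfiability in $\mathcal A_E$ is NP-complete.*

*Proof.* For hardness, take ground terms $c_1,c_2,c_3$ of different heights. Graph 3-colouring is expressed by $X_i\in[c_1c_2c_3\mid\mathtt{nil}]$ for each vertex $i$ and $X_i\ne X_j$ for each edge. For the upper bound we must decide whether a flat constraint has a separated sketch. We distinguish three cases.

*Case 1: one element variable.* A congruence on the additive semigroup of positive integers is either equality or generated by one pair $(t,t+p)$, with $t,p\ge1$. In the second case, each word has a unique normal form in which all runs are shorter than $t+p$. In the first case all words are normal, and we put $t=p=1$ in the estimates below.

Take a separated sketch whose words are normal. For a literal $X=[Y\mid Z]$, either $w_X=Yw_Z$, or $w_Z=Y^{t+p-1}v$ and $w_X=Y^tv$. In both cases we can write

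$$w_X=\gamma v,\qquad w_Z=\gamma'v,\qquad \gamma\approx_EY\gamma',\qquad |\gamma|,|\gamma'|\le t+p .$$

So the lengths in a component of the tail graph differ by at most $n(t+p)$. Let $L$ be the least of them. If $L\le t+p$, all words of the component have length $O(n)$.

Otherwise their suffixes of length $L-t-p$ lie inside $v$ at every edge, so they are all the same word $\zeta$. Write $w_X=u_X\zeta$. Then $|u_X|=O(n)$, and $u_X\approx_EYu_Z$ at every edge. Replace $\zeta$ by $\zeta^\circ$. The new words are normal and pairwise distinct, and the new letter distinguishes them from the words of other components. So a separated sketch of polynomial size exists, and it can be guessed and checked.

*Case 2: $E$ is equivalent to MSet.* Apply Lemma 4.4 and replace each non-empty $\zeta$ by $\zeta^\circ$. Separation is preserved by cancellation inside a component, and by the new letter across components. Again we guess and check.

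*Case 3: $E$ is strictly stronger than MSet.* We treat words as multisets. We first show that, for some $t,p\ge1$,

$$x^{t+p}y^t\approx_Ex^ty^{t+p}.\tag{$*$}$$

Take equivalent words in which a letter $x$ has different multiplicities. Map all other letters to $y$, and multiply by $y$. This gives $x^iy^j\approx_Ex^{i'}y^{j'}$ with $i<i'$ and all exponents positive. If $i+j=i'+j'$, put $p=i'-i$ and $t=\max(i,j')$, and multiply by $x^{t-i}y^{t-j'}$. Otherwise identifying $x$ and $y$ gives a law $x^t\approx_Ex^{t+p}$, which implies $(*)$.

Let $I=\{0,\dots,t+p-1\}$. Put $\rho(i)=i$ for $i<t$, and $\rho(i)=t+((i-t)\bmod p)$ otherwise. A letter of multiplicity $i$ has *reduced multiplicity* $\rho(i)$, and it is *heavy* if $i\ge t$. The *excess* of a word is the sum of $(i-\rho(i))/p$ over its distinct letters. By $(*)$, excess can be moved between heavy letters. So words with the same reduced multiplicities and the same excess are equivalent.

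The *profile* of a pair $(u,v)$ consists of the two excesses and, for each $(i,j)\in I^2\setminus\{(0,0)\}$, the number of letters with reduced multiplicity $i$ in $u$ and $j$ in $v$. Since letters can be renamed, the profile determines whether $u\approx_Ev$. Let $P$ be the set of profiles of equivalent pairs.

We claim that $P$ is a slice. Let $\pi,\pi+\pi_1,\pi+\pi_2\in P$, and let $(u,v)$ have profile $\pi$. For $i=1,2$, we realize $\pi+\pi_i$ by a pair $(uu_i,vv_i)$ as follows. First add the required new letters with their reduced multiplicities. Then add the required excess as $p$-th powers of heavy letters. A heavy letter exists whenever one is needed, because $\pi+\pi_i$ is a profile. Use different new letters for $i=1$ and $i=2$. Then $(uu_1u_2,vv_1v_2)$ has profile $\pi+\pi_1+\pi_2$, and

$$uu_1u_2\approx_Evv_1u_2\approx_Euu_2v_1\approx_Evv_1v_2 .$$

This proves the claim. Hence $P$ is defined by a fixed Boolean combination of linear inequalities and congruences.

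We can now search for a separated sketch. Guess the expressions $\kappa_X$ and the reduced multiplicity of each variable in each $w_X$. Check (S2), (S3), and the conditions of (S1) on the $\kappa_X$.

The *type* of an anonymous letter is the vector $\tau\in I^V$ of its reduced multiplicities in the words $w_X$. The remaining unknowns are the excess $e_X$ of each $w_X$ and the number $m_\tau$ of letters of each non-zero type. Put

$$\mu(X,Z,i,j)=\sum\{m_\tau:\tau(X)=i,\ \tau(Z)=j\}.$$

The profiles of all pairs $(w_X,w_Z)$ and $(w_X,Yw_Z)$ are affine functions of these sums and the excesses. Indeed, inserting $Y$ changes its guessed reduced multiplicity $i$ to $\rho(i+1)$, and raises the excess by one exactly when $i=t+p-1$.

Thus separation and the rest of (S1), including emptiness, are arithmetic conditions on the $\mu$'s and the $e_X$. So is the requirement that $e_X>0$ only if $w_X$ has a heavy letter. Every choice of numbers meeting this last requirement comes from actual words.

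The vector of all $\mu$'s is a combination, with coefficients $m_\tau$, of $0/1$ vectors of dimension $|V|^2|I|^2$. By [6], the same vector can be obtained from polynomially many types. Guess these types. What remains is an arithmetic formula of polynomial size, whose satisfiability is in NP. ∎

**Corollary 6.5.** *Let $E_1<E_2$ be two of the theories List, MSet, CList, Set. Constraint satisfiability is decidable for every finite aggregate theory between them if and only if $E_1=\mathit{MSet}$ and $E_2=\mathit{Set}$. In every other case, adding one axiom to $E_1$ gives a theory below $E_2$ with undecidable unification.*

*Proof.* Use Theorem 6.4 if $E_1=\mathit{MSet}$. Otherwise use Theorem 6.1, with $\alpha$ if $E_1=\mathit{List}$ and with $\beta$ if $E_1=\mathit{CList}$. ∎

## 7 Conclusions

The decidability results of [3] extend, with an NP bound, to every aggregate theory that entails permutativity and to every theory with one element variable. They extend to no whole edge of the lattice other than the one from multisets to sets. For finite theories, two is the least number of element variables that permits undecidability. By Theorem 6.3, the hypothesis of permutativity cannot be weakened to any finite set of aggregate axioms that repeat a variable on both sides.

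Two questions are not settled here. The axioms $\alpha$ and $\beta$ are long and have many variables, and we do not know whether one axiom with two element variables suffices. We also do not know whether a repetition-free law weaker than permutativity, such as $xyz=zyx$, makes constraints decidable in all its extensions.

## References

1. F. Baader and T. Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1998.
2. E. Dantsin and A. Voronkov. A nondeterministic polynomial-time unification algorithm for bags, sets and trees. *FoSSaCS*, 1999.
3. A. Dovier, C. Piazza, and G. Rossi. A uniform approach to constraint-solving for lists, multisets, compact lists, and sets. arXiv:cs/0309045, 2003; *ACM Trans. Comput. Logic* 9(3), 2008.
4. A. Dovier, A. Policriti, and G. Rossi. A uniform axiomatic view of lists, multisets, and sets, and the relevant unification algorithms. *Fundamenta Informaticae* 36, 1998.
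5. S. Eilenberg and M. P. Schützenberger. Rational sets in commutative monoids. *J. Algebra* 13, 1969.
6. F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Letters* 34, 2006.
7. M. Fernández. Narrowing based procedures for equational disunification. *Appl. Algebra Engrg. Comm. Comput.* 3:1–26, 1992.
8. S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
9. V. Kuncak and M. Rinard. Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic. *CADE*, 2007.
10. V. L. Murskiĭ. Some examples of varieties of semigroups. *Mat. Zametki* 3, 1968.
11. P. Narendran and F. Otto. Single versus simultaneous equational unification and equational unification for variable-permuting theories. *J. Automated Reasoning* 19:87–115, 1997.
12. C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28, 1981.
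13. M. Schmidt-Schauß. Unification in permutative equational theories is undecidable. *J. Symbolic Computation* 8, 1989.

## A Proofs of Model Properties

*Proof of Lemma 4.1.* A ground term has a unique form $[t_1\cdots t_n\mid f(\bar s)]$ with $f$ free. Associate with it the symbol $f$, the values of $\bar s$, and the $\approx_E$-class of the word of values of the $t_i$.

An application of an axiom inside some $t_i$ or $s_j$ changes none of these values. Any other application changes the word by an instance of the axiom. So equal elements have the same associated data. Conversely, each instance of an axiom in the word can be carried out on terms, after choosing one representative for each element.

To test ground equality, sort the subterms into classes in order of increasing height. Terms of different heights are unequal. Terms of the same height are compared by checking their kernels and making one $\approx_E$-test on words of classes already computed. ∎

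*Proof of Lemma 4.3.* Let $\sigma$ be an injective solution. Name $\sigma(X)$ by $X$, and name the other elements of $\mathcal A_E$ by distinct anonymous letters. Decomposing each $\sigma(X)$ by Lemma 4.1 gives a separated sketch. Condition (S3) holds because heights decrease.

Conversely, take a sketch. Give its anonymous letters values whose heights are distinct multiples of $n+1$. By (S3) we can define recursively

$$\sigma(X)=[\sigma(w_X)\mid\sigma(\kappa_X)].$$

By (S1) and (S2), all positive literals hold. This proves the second claim.

Now assume that the sketch is separated. Starting from $X$, repeatedly pass to a letter of greatest height in the current word or kernel. We visit between $1$ and $n$ variables, and end at an anonymous letter or at a variable of height one. Each move lowers the height by exactly one. So the height of $\sigma(X)$ is not a multiple of $n+1$, and no variable has the value of an anonymous letter.

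Suppose $\sigma(X)=\sigma(Y)$ for distinct variables, and choose such a pair of least height. Then $\sigma$ is injective on the letters of $w_X,w_Y,\kappa_X,\kappa_Y$, which have smaller heights. Lemma 4.1 gives $w_X\approx_Ew_Y$ and $\kappa_X=\kappa_Y$, contradicting separation.

Hence $\sigma$ is injective on all variables and anonymous letters of the sketch. By (S2), the literals $Y\notin X$ hold as well. ∎

## B Termination and Simulation Proofs

*Choice of $\Gamma$ and $\delta$.* Take a one-tape Turing machine with an undecidable halting problem. Write its configurations over an alphabet $\Gamma_0$ with blank $0$, attaching the state to the scanned cell. We may assume that it halts exactly when a particular letter $h\ne0$ appears. One move is given by a local rule $G:\Gamma_0^3\to\Gamma_0$ with $G(0,0,0)=0$.

Let $\Gamma=\Gamma_0\cup\Gamma_0^2$, with $(0,0)$ identified with $0$. For $a,b,c\in\Gamma_0$ put

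$$\delta(a,b)=(a,b),\qquad \delta\big((a,b),(b,c)\big)=G(a,b,c),$$

and let $\delta$ be $0$ elsewhere. The two clauses overlap only at $\delta(0,0)$, where they agree. For a configuration $w$, the word $\Phi(w)$ consists of pairs, and $\Phi^2(w)$ is the next configuration with one more cell on each side. So $H$ is undecidable.

*Proof of Lemma 5.1.* The left sides of $S$ are distinct words of length two. Their first letters are $q_a$ (with $a\ne h$), $e$, $\bar b$, and $\vdash$. Their second letters are $b$, $\dashv$, $\Box$, $\triangleleft$, and $q_h$. These sets are disjoint, so distinct redexes are disjoint.

Call the letters $q_a$ (for all $a\in\Gamma$), $e$, and $\triangleleft$ *heads*. Each side of each rule contains one head, so we can follow individual heads through a derivation. Cut the history of each head at its uses of rule (3). That rule consumes a $\Box$, and no rule creates one. Hence there are at most $n$ pieces in total.

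Within a piece, the head uses rule (4), then rule (5) at most once, then rules (1) and (2), and finally rule (6). Some of these phases may be empty. In each phase other than rule (5) it moves in one direction, so a piece has at most $3n+1$ steps. This gives the $O(n^2)$ bound. By Newman's lemma, normal forms are unique.

If $h$ does not occur in $w$, then

$$u_w\to^*{\vdash}\,\overline{\Phi(w)}\,e\qquad\text{and}\qquad u_w\Box\to^*u_{\Phi(w)}.$$

If $h$ occurs in $w$, rules (1) and (6) reduce $u_w$ to a word beginning with $u_*$. Thus for $w\in H$ some $u_w\Box^j$ reduces to a word $u_*s'$.

Now let $w\notin H$, and let $s,s'$ be arbitrary. Write the normal form of $s$ as $\Box^js_0$, where $s_0$ does not begin with $\Box$. Then

$$u_ws\to^*{\vdash}\,\overline{\Phi^{j+1}(w)}\;e\,s_0 .$$

This word is irreducible and does not begin with $u_*$. On the other hand, no redex meets the prefix $u_*$ of a word, so the normal form of $u_*s'$ begins with $u_*$. Hence $u_ws$ and $u_*s'$ are not convertible. ∎
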